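\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\med}{\operatorname{med}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{The Cost of Monte Carlo based Multiple Testing:\\
A Quadratic Law for All Symmetric Well-Behaved Procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many Monte Carlo samples are needed to obtain, with bounded error
probability, exactly the decisions that a multiple testing procedure would make
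on $m$ unknown p-values. Gandy and Hahn proved that for a well-behaved procedure,
sampling only the undecided hypotheses eventually yields these decisions.
We show that $m^{2+o(1)}$ samples suffice for every symmetric well-behaved
procedure. The p-values are independent with regular densities, but no relation
between their distributions and the procedure is assumed. No algorithm has a
smaller exponent when the rejection cutoff stays away from zero and one.
The result extends to an estimated testing threshold, which has to be computed
only to precision $m^{-1-o(1)}$. The total cost remains $m^{2+o(1)}$ for the
thresholds of Storey and of Pounds and Cheng, whereas for general stable monotone
thresholds the optimal exponent is exactly three. Without symmetry, the
worst-case exponent of the same algorithm at a known threshold is exactly $5/2$.
The main step is a bound, uniform over procedures, on the sizes of the groups of
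hypotheses whose decisions change together.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Suppose that $m$ hypotheses are to be tested with a procedure $h$, which assigns
a set $h(p,\alpha)\subseteq\{1,\ldots,m\}$ of rejected indices to p-values
$p\in[0,1]^m$ and a threshold $\alpha$. The p-values $p^\ast$ of the data can
be accessed only by simulation: a Monte Carlo sample for hypothesis $i$ is an
independent Bernoulli$(p_i^\ast)$ variable. The threshold $\alpha^\ast$ is either
known or a function $g(p^\ast)$. We call a sequential algorithm
\textit{$\epsilon$-correct} if, for every $p^\ast$, it returns a set other than
$h(p^\ast,\alpha^\ast)$ with probability at most $\epsilon$.

\cite{GH16}, extending \cite{GH14}, obtain such algorithms by evaluating $h$ at
upper and lower confidence limits. They identify a class of \textit{well-behaved}
procedures for which the algorithm terminates even if decided hypotheses are
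never sampled again. They also observe that pooling samples across hypotheses can
give a better interval for $\alpha^\ast$ than plugging confidence limits into $g$.
Their results are qualitative. They leave open how many samples the framework
needs, whether another algorithm could need fewer, and whether the plug-in
interval can always be improved.

The difficulty is that decisions are coupled. Typically some p-value lies within
about $1/m$ of the cutoff, and it alone takes about $m^2$ samples. While it is
unresolved it may keep many other hypotheses undecided, all of which continue to
be sampled. We call a group of decisions which change together an
\textit{avalanche}. Avalanches of size proportional to $m$ would raise the cost to
$m^3$, and the definition of a well-behaved procedure places no limit on their size.

This article has three main results. First, for every symmetric well-behaved
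procedure and independent p-values with regular densities, the algorithm stops
after $m^{2+o(1)}$ samples with high probability (Theorem~\ref{thm:main} in
Section~\ref{sec:framework}). The bound holds for finite $m$ and is uniform in the
procedure and the distributions. Its exponent is optimal among all
$\epsilon$-correct algorithms, for each procedure whose cutoff stays away from
zero and one (Theorem~\ref{thm:lower}).

Second, Section~\ref{sec:threshold} determines the cost of an unknown threshold.
The estimators of \cite{Storey02} and \cite{PC06} leave the exponent at two.
Plug-in intervals give exponent three for every stable monotone $g$, and this is
optimal: there is a monotone $g$ within $O(\log^2m/m)$ of the Pounds--Cheng
threshold for which every algorithm needs $m^{3-o(1)}$ samples
(Theorem~\ref{thm:cubic}).

Third, Section~\ref{sec:procedures} explains the role of symmetry. Every symmetric
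well-behaved procedure has deterministic critical values (Lemma~\ref{lem:structure}),
and its avalanches obey a universal bound (Lemma~\ref{lem:avalanche}). Without
symmetry the worst-case exponent of the algorithm is $5/2$ (Theorem~\ref{thm:asym}).

The closest earlier result is that of \cite{ZZT19}. They recover the output of the
\cite{BH95} procedure on Monte Carlo p-values with $n$ samples each, using
$m\sqrt n$ samples up to logarithms, and they prove a matching lower bound.
Taking $n\approx m^2$ suggests the exponent two for that procedure. Their rate is
proved for a fixed threshold and identically distributed p-values, under a
condition which keeps the density below $1/\alpha$ near and above the cutoff.
This condition rules out large avalanches, and we assume nothing of the kind.
\cite{Gandy09} and \cite{Hahn20} show that the expected runtime is infinite for
random p-values, which is why our bounds hold in probability.
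\cite{Hahn18} studies closure properties of the class of well-behaved procedures.
\cite{FBR24} obtain error rate control from far fewer samples, but do not aim to
reproduce $h(p^\ast,\alpha^\ast)$. A quadratic cost also arises in replicable
testing of many coins against a fixed threshold \citep{HIKLY24}.
Our proof adapts the multiscale argument by which \cite{ABP17} bound increasing
subsequences of a random walk.

Section~\ref{sec:discussion} discusses what remains open, and the Appendix
contains the proofs.

Throughout, $C$ denotes an absolute constant which may change between occurrences,
and $\epsilon\in(0,1/4]$. Vectors are compared coordinatewise, $x+s$ is the vector
$x$ with the scalar $s$ added to each coordinate, and $x_{(1)}\le\cdots\le x_{(m)}$
are the ordered coordinates. We write $\med$ for the median of three numbers and
$\kl$ for the Kullback--Leibler divergence between Bernoulli distributions.
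All maps are Borel measurable.

\section{The cost of the framework}
\label{sec:framework}
Section~\ref{sec:algorithm} fixes an implementation of the generic algorithm of
\cite{GH16}. Section~\ref{sec:conditions} gives our conditions and
Section~\ref{sec:results} the upper and lower bounds.

\subsection{The algorithm}
\label{sec:algorithm}
We work with $\theta_i=\arcsin\sqrt{p_i^\ast}\in[0,\pi/2]$. For
$x\in[-\infty,\infty]^m$, the expressions $h(x,\alpha)$ and $g(x)$ refer to the
p-values $\sin^2\med(0,x_i,\pi/2)$. Let $\hat\theta_i$ be the arcsine of the square
root of the mean of $n$ samples for hypothesis $i$. For $x,y\in[0,\pi/2]$,
Jensen's inequality gives $\kl(\sin^2x,\sin^2y)\ge-2\log\cos(x-y)\ge(x-y)^2$.
By Chernoff's bound,
\begin{equation}
\label{eq:chernoff}
\PP(|\hat\theta_i-\theta_i|>\delta\mid p^\ast)\le 2e^{-n\delta^2}.
\end{equation}

The threshold takes values in a known closed interval $\LL\subseteq[0,1]$. The
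algorithm is supplied with closed intervals $\LL\supseteq J_1\supseteq J_2\supseteq\cdots$,
where $J_r$ has length at most $2^{-r}$. Given $p^\ast$, they all contain
$\alpha^\ast$ with probability at least $1-\epsilon/2$. For a known threshold,
$\LL=J_r=\{\alpha^\ast\}$. Section~\ref{sec:threshold} accounts for the cost of
the $J_r$ otherwise.

\begin{algorithm}
\label{alg}
Start with $\underline A_0=\emptyset$, $\overline A_0=\{1,\ldots,m\}$ and
$I^i=[0,\pi/2]$ for all $i$. In stage $r=1,2,\ldots$:
\begin{enumerate}
\item For each $i\in\overline A_{r-1}\setminus\underline A_{r-1}$, increase the
number of samples to $n_r=\lceil4^{r+1}\log(8mr^2/\epsilon)\rceil$ and intersect
$I^i$ with $[\hat\theta_i-2^{-r-1},\hat\theta_i+2^{-r-1}]$.
\item Put $\underline A_r=h((\max I^i)_i,\min J_r)$ and
$\overline A_r=h((\min I^i)_i,\max J_r)$.
\item If $\underline A_r=\overline A_r$, stop and return this set.
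\end{enumerate}
\end{algorithm}

If an interval becomes empty, the algorithm stops with an arbitrary answer.
Let $T$ be the total number of samples drawn in step~1, and $r_\ast$ the last stage.
Let $F$ be the event that all intervals contain their targets. By
\eqref{eq:chernoff}, $\PP(F\mid p^\ast)\ge1-\epsilon$.

\subsection{Conditions}
\label{sec:conditions}
\begin{definition}
\label{def:wb}
A procedure $h$ is \emph{well-behaved} if it has the following two properties.
\begin{enumerate}
\item \emph{Monotonicity:} $h(x,\alpha)\subseteq h(y,\alpha')$ whenever $x\ge y$
and $\alpha\le\alpha'$.
\item \emph{Invariance:} $h(x,\alpha)$ is unchanged when coordinates in
$h(x,\alpha)$ are lowered and coordinates outside it are raised.
\end{enumerate}
It is \emph{symmetric} if permuting the p-values permutes the rejected set in the same way.
\end{definition}

\cite{GH16} additionally require $h$ to be constant near $(p^\ast,\alpha^\ast)$.
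We do not assume this, since Theorem~\ref{thm:stable} proves a quantitative version.
Invariance also underlies the optimality theory of \cite{LRS05}. Step-up and
step-down procedures whose critical values are non-decreasing in the rank and in
$\alpha$ are symmetric and well-behaved \citep[Lemma~3]{GH16}. The class is much
larger. For instance, it contains the rule which rejects the $k$ smallest p-values
for the largest minimiser $k$ of $\sum_{j\le k}(p_{(j)}-j\alpha/m)$.

On $F$, monotonicity implies
\begin{equation}
\label{eq:sandwich}
\underline A_{r-1}\subseteq\underline A_r\subseteq h(p^\ast,\alpha^\ast)
\subseteq\overline A_r\subseteq\overline A_{r-1}.
\end{equation}
Hence Algorithm~\ref{alg} is $\epsilon$-correct. The next two conditions, which
involve a parameter $\kappa\ge\log m$, are needed only to bound its cost.

\begin{condition}
\label{cond:p}
The variables $\theta_1,\ldots,\theta_m$ are independent. Their densities $f_i$,
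extended by zero to $\R$, are bounded by $\kappa$ and satisfy
\[
\int\Big(\sqrt{f_i(x+s)}-\sqrt{f_i(x)}\Big)^2dx\le\kappa^2\max(s,1/m)^2
\qquad\text{for all }s\in[0,1].
\]
\end{condition}

\begin{example}
\label{ex:gauss}
Let $p_i^\ast=1-\Phi(Z_i)$ for independent Gaussian $Z_i$ with bounded means and
variances in a fixed interval $[\sigma_0^2,1]$, $\sigma_0>0$. Put
$d(x)=\min(x,\pi/2-x)$. By the Gaussian tail bounds, there is a constant $c$ with
\[
f_i\le c\,d\exp\big(c\sqrt{\log(1/d)}\big),\qquad|f_i'|\le cf_i/d
\qquad\text{on }(0,\pi/2).
\]
Points within $2s$ of an endpoint contribute at most $2\int_{d\le3s}f_i$ to the
integral in Condition~\ref{cond:p}. The others contribute at most
$s^2\int_{d\ge s}f_i'^2/(4f_i)$. So the condition holds with
$\kappa=\exp(O(\sqrt{\log m}))=m^{o(1)}$. Both displayed inequalities are preserved
under mixing, which covers the Gaussian two-group model.
\end{example}

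\begin{condition}
\label{cond:g}
The threshold is $\alpha^\ast=g(\theta)$ for a non-increasing $g$ with values in $\LL$, and:
\begin{enumerate}
\item $h(x+\kappa|\alpha-\alpha'|,\alpha')\subseteq h(x,\alpha)$ for all $x$ and
all $\alpha,\alpha'\in\LL$.
\item With probability at least $1-1/m$,
$|g(\theta+s)-g(\theta+s')|\le\kappa(|s-s'|+1/m)$ for all $s,s'\in[-1,1]$.
\end{enumerate}
\end{condition}

We call $g$ \textit{stable} if the second part holds. Condition~\ref{cond:g} is
automatically satisfied for a known threshold.

\subsection{Runtime results}
\label{sec:results}
Write $H(x)=h(x,g(x))$. This set shrinks as $x$ increases, although $H$ need not
be invariant. The \textit{flip time} of hypothesis $i$ is
\[
S_i=S_i(\theta)=\sup\{s\in\R:i\in H(\theta+s)\}\in[-\infty,\infty].
\]
The following quantitative form of Theorem~1 of \cite{GH16} shows that hypothesis
$i$ costs about as much as a single Monte Carlo test with margin $|S_i|$.

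\begin{lemma}
\label{lem:decouple}
Let $h$ be well-behaved and let Condition~\ref{cond:g} hold. On $F$, every
$i\in\overline A_r\setminus\underline A_r$, $r\ge1$, satisfies $|S_i|\le(1+\kappa)2^{-r}$.
\end{lemma}

Our main result is the following. In its statement and below,
\[
\Psi=\exp\big(C\sqrt{\log m\,\log\kappa}\big),
\]
so that $\Psi=m^{o(1)}$ whenever $\kappa=m^{o(1)}$.

\begin{theorem}
\label{thm:main}
Let $h$ be symmetric and well-behaved, and let Conditions~\ref{cond:p}
and~\ref{cond:g} hold. Let $m\ge C$ and $\kappa/\sqrt m\le\rho\le1$. With probability
at least $1-\epsilon-3\rho$, Algorithm~\ref{alg} returns $h(p^\ast,\alpha^\ast)$ and
\[
T\le m^2\,\Psi\rho^{-4}\log(1/\epsilon),\qquad 2^{r_\ast}\le m\,\Psi\rho^{-2}.
\]
In particular, for fixed $\epsilon$ and $\kappa=m^{o(1)}$, we have
$T\le m^{2+o(1)}$ and $2^{r_\ast}\le m^{1+o(1)}$ with probability at least $1-\epsilon-o(1)$.
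\end{theorem}

The theorem rests on a statement about the procedure alone.

\begin{theorem}
\label{thm:stable}
Under the assumptions of Theorem~\ref{thm:main},
$\sum_{i=1}^mS_i^{-2}\le m^2\Psi\rho^{-4}$ with probability at least $1-3\rho$.
\end{theorem}

Thus, with that probability and simultaneously for all $\delta$, at most
$(m\delta)^2\Psi\rho^{-4}$ decisions can be altered by changing every $\theta_i$ by
at most $\delta$. Both theorems can be applied conditionally if the p-values are
independent only given a latent variable.

The exponent two cannot be lowered for any individual procedure with an interior cutoff.

\begin{theorem}
\label{thm:lower}
Let $h$ be symmetric and well-behaved, and let $g$ be arbitrary. Fix $\gamma>0$
and let the $p_i^\ast$ be independent with densities at least $\gamma$ on $[0,1]$.
Let $E$ be the event that the largest rejected p-value exists and lies in
$[\gamma,1-\gamma]$. The number $T$ of samples of any $\epsilon$-correct algorithm satisfies
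\[
\PP\big(E\cap\{T\le m^2/\log^3m\}\big)\le2\epsilon+o(1).
\]
\end{theorem}

\section{Estimated testing thresholds}
\label{sec:threshold}
By Theorem~\ref{thm:main}, the threshold is needed only to precision
$m^{-1-o(1)}$. We now determine what this costs. In this section $\epsilon$ is
fixed and Condition~\ref{cond:p} holds with $\kappa=m^{o(1)}$.

Fix a nominal level $q\in(0,1/2)$. Put $\LL=[q,1/2]$ and
\[
\phi(x)=\frac{q}{2\med(q,x,1/2)}.
\]
The function $\phi$ is non-increasing and Lipschitz. For an estimate $\hat\pi_0$ of
the proportion of true null hypotheses, $\phi(\hat\pi_0/2)$ is the usual threshold
$q/\min(1,\hat\pi_0)$, capped at $1/2$.

In the next two examples, $h$ is a step-up or step-down procedure with critical
values $c_k\alpha$, where $0\le c_1\le\cdots\le c_m\le1$. This includes the
Bonferroni, Holm, Hochberg and Benjamini--Hochberg procedures. The first part of
Condition~\ref{cond:g} holds because $\arcsin\sqrt{c_k\alpha}$ has derivative at
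most $(2q)^{-1/2}$ on $\LL$.

\begin{example}
\label{ex:pc}
The threshold of \cite{PC06} is $g_0(p)=\phi(m^{-1}\sum_ip_i)$, which is stable.
We use the pooled interval of \citet[Example~2]{GH16}. By Hoeffding's inequality,
$J_r$ can be computed from $O(m+4^r\log(r/\epsilon))$ fresh samples divided equally
among the hypotheses. Summing over $r\le r_\ast$, the total cost is $m^{2+o(1)}$
with probability at least $1-\epsilon-o(1)$.
\end{example}

\begin{example}
\label{ex:storey}
For fixed $\lambda\in(0,1)$, the estimator of \cite{Storey02} is
$\hat\pi_0=|\{i:p_i>\lambda\}|/(m(1-\lambda))$. By Bernstein's inequality, with
probability at least $1-1/m$ every interval of any length $s$ contains at most
$2m\kappa s+C\log m$ of the $\theta_i$. So $\phi(\hat\pi_0/2)$ is stable, after
multiplying $\kappa$ by a constant. The rule which rejects all $p_i\le\lambda$ is
symmetric and well-behaved. A preliminary run of Algorithm~\ref{alg} for this rule,
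with error probability $\epsilon/2$, therefore gives $\hat\pi_0$ exactly. The total
cost is again $m^{2+o(1)}$.
\end{example}

For a general $g$ one can use the \textit{plug-in method}. It is
Algorithm~\ref{alg} with all hypotheses sampled in every stage, and with $J_r$
replaced by $[g((\max I^i)_i),g((\min I^i)_i)]$. The examples might suggest that this is
always wasteful. In the worst case it is optimal.

\begin{theorem}
\label{thm:cubic}
\begin{enumerate}
\item Let $h$ be symmetric and well-behaved, and let Conditions~\ref{cond:p}
and~\ref{cond:g} hold with $\kappa=m^{o(1)}$. With probability at least
$1-\epsilon-o(1)$, the plug-in method uses at most $m^{3+o(1)}$ samples.
\item Let $h$ be the Benjamini--Hochberg procedure. Let the $p_i^\ast$ be
independent with a fixed common density which is bounded away from zero on $[0,1]$.
Suppose that $q<\E p_1^\ast<1/2$ and that $\PP(p_1^\ast\le x)>x/q$ for some $x>0$.
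Then there are non-increasing functions $g=g_m$ with values in $\LL$ and
$\sup|g-g_0|=O(\log^2m/m)$ such that every $\epsilon$-correct algorithm for
$h(p^\ast,g(p^\ast))$ satisfies
\[
\PP(T\le m^3/\log^7m)\le2\epsilon+o(1).
\]
\end{enumerate}
\end{theorem}

The functions in the second part are stable with $\kappa=O(\log^2m)$. Both parts
apply, for example, to the Gaussian two-group model with unit variance, a positive
effect size and a null proportion in $(2q,1)$.

\section{The structure of well-behaved procedures}
\label{sec:procedures}
We first note that invariance is necessary for the convergence theorem of \cite{GH16}.

\begin{remark}
Let $h$ be monotone at a known threshold, and suppose that invariance fails at $p$
with $R=h(p,\alpha)$. By monotonicity, the outcome changes either on setting the
p-values in $R$ to $0$ or on setting the others to $1$. In the first case, take the
intervals $[0,p_i]$ for $i\in R$ and $\{p_i\}$ for $i\notin R$. Then
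$\underline A=R\subsetneq\overline A$, although every undecided p-value is known
exactly. The second case is analogous.
\end{remark}

\subsection{Symmetric procedures have small avalanches}
\label{sec:symmetric}
For a symmetric well-behaved $h$ and $1\le k\le m$, define the critical value
\[
t_k(\alpha)=\sup\big\{x\in\R:k\in h\big((\underbrace{-\infty,\ldots,-\infty}_{k-1},
x,\infty,\ldots,\infty),\alpha\big)\big\}\in[-\infty,\infty].
\]

\begin{lemma}
\label{lem:structure}
Let $h$ be symmetric and well-behaved.
\begin{enumerate}
\item If $x_i\le x_j$ and $j\in h(x,\alpha)$, then $i\in h(x,\alpha)$.
\item If $k=|h(x,\alpha)|$ and $0<k<m$, then
$x_{(k)}\le t_k(\alpha)\le t_{k+1}(\alpha)\le x_{(k+1)}$.
\item Assume the first part of Condition~\ref{cond:g}. Then
$t_k(\alpha')\le t_k(\alpha)+\kappa|\alpha-\alpha'|$. Moreover, if
$k=|h(y,\alpha)|$ is smaller than $l=|h(z,\alpha')|$, then
$z_{(j)}<y_{(j)}+\kappa|\alpha-\alpha'|$ for some $j\in\{k+1,\ldots,l\}$.
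\end{enumerate}
\end{lemma}

So $h$ selects one of the crossings of the ordered p-values with a deterministic
sequence. A step-down procedure selects the first crossing and a step-up procedure
the last. The third part restricts the possible selections in between.

For $\sigma\in\R$, let $a_\sigma=|\{i:S_i=\sigma\}|$ be the size of the avalanche
at $\sigma$.

\begin{lemma}
\label{lem:avalanche}
Let $h$ be symmetric and well-behaved, let Conditions~\ref{cond:p} and~\ref{cond:g}
hold with $\kappa\le\sqrt m$, and let $m\ge C$. With probability at least $1-2/m$,
\[
\sum_{|\sigma|<m^{-1/2}}\sqrt{a_\sigma}\le\sqrt m\,\Psi.
\]
\end{lemma}

The idea is as follows. As $s$ varies, the crossings selected at $\theta+s$ form a
monotone subsequence of a process resembling a random walk, and the avalanches are
the gaps in this subsequence. The drift of the walk is determined by the arbitrary
sequence $t_k$, so the theorem of \cite{ABP17} does not apply. For oscillating
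drifts their local time estimate is false. We recover it by using the third part
of Lemma~\ref{lem:structure} to compare the decisions of $h$ on different typical
datasets. This shows that the drift is almost monotone on the set of ranks which
$h$ can select at all.

\subsection{Procedures without symmetry}
\label{sec:asymmetric}
\begin{theorem}
\label{thm:asym}
Let the threshold be known and $\epsilon$ fixed.
\begin{enumerate}
\item Let $h$ be well-behaved and let Condition~\ref{cond:p} hold with
$\kappa=m^{o(1)}$. Then Algorithm~\ref{alg} has $T\le m^{5/2+o(1)}$ with probability
at least $1-\epsilon-o(1)$.
\item There is $c>0$ such that for all large even $m$, some well-behaved $h$ has
$\PP(T\ge cm^{5/2})\ge c$ under Algorithm~\ref{alg} and independent uniform p-values.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:cubic}, this shows that invariance affects the
intrinsic cost of a procedure. The monotone procedure $p\mapsto h(p,g(p))$ of that
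theorem is polynomially more expensive than every well-behaved one.

\section{Discussion}
\label{sec:discussion}
We have shown that the framework of \cite{GH16} needs at most $m^{2+o(1)}$ samples
for any symmetric well-behaved procedure, and that this exponent is optimal
whenever the cutoff is interior. Their separate, pooled interval for the threshold
preserves the exponent for the Pounds--Cheng estimator. For general stable monotone
thresholds, no method improves on the exponent three of the plug-in interval.

Three questions remain. First, the factor $\Psi$ is too large to give useful
numerical budgets, and we do not know whether it can be replaced by a power of
$\kappa$. Second, Theorem~\ref{thm:asym} concerns Algorithm~\ref{alg} only. The best
exponent attainable by any algorithm for all well-behaved procedures lies in
$[2,5/2]$, and we have not determined it. Third, cutoffs tending to zero, as in
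familywise error control, are covered by the upper bound under
Condition~\ref{cond:p} but not by the lower bound. Condition~\ref{cond:p} with
$\kappa=m^{o(1)}$ also excludes densities with a polynomial singularity at $p=0$.
A sharp result in these regimes would have to depend on the number of very small p-values.

\appendix
\section{Proofs}
The proofs in Sections~\ref{app:results} and~\ref{app:threshold} use
Lemmas~\ref{lem:structure} and~\ref{lem:avalanche}, which are proved independently
in Section~\ref{app:symmetric}.

\subsection{Proofs of Section~\ref{sec:results}}
\label{app:results}
\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
Let $\delta=2^{-r}$, $\alpha=\min J_r$ and $B=h(\theta+\delta,\alpha)$. Then
$B\subseteq h(\theta,\alpha^\ast)\subseteq\overline A_{r-1}$. Using the intervals
of stage $r$, define
\[
v_i=\begin{cases}-\infty&i\in\underline A_r,\\ \infty&i\notin\overline A_{r-1},\\
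\max I^i&\text{otherwise},\end{cases}
\qquad
v_i'=\begin{cases}\theta_i+\delta&i\in B,\\ \infty&i\notin B.\end{cases}
\]
By \eqref{eq:sandwich} and invariance, $h(v,\alpha)=\underline A_r$ and
$h(v',\alpha)=B$. Every $i\in B\setminus\underline A_r$ was sampled in stage $r$, so
$\max I^i\le\theta_i+\delta$. Hence $v\le v'$ and $B\subseteq\underline A_r$.
Condition~\ref{cond:g} now gives
\[
H(\theta+(1+\kappa)\delta)\subseteq h(\theta+(1+\kappa)\delta,\alpha^\ast)
\subseteq B\subseteq\underline A_r.
\]
Exchanging upper and lower limits, and rejected and non-rejected hypotheses, gives
$\overline A_r\subseteq H(\theta-(1+\kappa)\delta)$. The claim follows from the
definition of $S_i$.
\end{proof}

Write $Q(\theta)=\sum_iS_i(\theta)^{-2}$. The next lemma bounds $Q$ by averaging
over a shift which is too small to be detected statistically. Perturbations of
this kind are a standard tool for anti-concentration; see \cite{Chatterjee19}.

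\begin{lemma}
\label{lem:average}
Assume Condition~\ref{cond:p} and $\kappa/\sqrt m\le\rho\le1$. Put
$\eta=\rho/(\kappa\sqrt m)$ and $V=\sum_{-\eta<\sigma<2\eta}\sqrt{a_\sigma}$.
If $v>0$ and $\PP(V>v)\le\rho$, then
\[
\PP\big(Q(\theta)>\kappa^2m^2\rho^{-2}+16\kappa^2mv^2\rho^{-4}\big)\le3\rho.
\]
\end{lemma}

\begin{proof}
Fix $\theta$ with $V\le v$, and put $\Lambda=4v/(\rho\eta)$. Since
$S_i(\theta+s)=S_i(\theta)-s$, for $s\in[0,\eta]$ we have
\[
Q(\theta+s)\le\frac m{\eta^2}+\sum_{-\eta<\sigma<2\eta}\frac{a_\sigma}{(s-\sigma)^2}.
\]
Remove all $s$ with $|s-\sigma|\le\sqrt{a_\sigma}/\Lambda$ for some flip time
$\sigma$ in the sum. The removed set has measure at most $2v/\Lambda$. On its
complement, the sum has integral at most $2\Lambda v$, so it exceeds $\Lambda^2$
on a set of measure at most $2v/\Lambda$. These two measures add up to $\rho\eta$.
By Fubini's theorem there is a fixed $s\in[0,\eta]$ with
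$\PP(Q(\theta+s)>m/\eta^2+\Lambda^2)\le2\rho$.

The squared Hellinger distance is subadditive over independent coordinates, and
$\eta\ge1/m$. By Condition~\ref{cond:p}, the total variation distance between the
laws of $\theta$ and $\theta+s$ is therefore at most $\sqrt m\,\kappa\eta=\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
We have $2\eta\le m^{-1/2}$ and $2/m\le\rho$. By Lemma~\ref{lem:avalanche}, we can
apply Lemma~\ref{lem:average} with $v=\sqrt m\,\Psi$. As $\kappa\le\sqrt m$, fixed
powers of $\kappa$ and $\Psi$ are absorbed by increasing the constant in $\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on $F$ and on the event of Theorem~\ref{thm:stable}. By
Lemma~\ref{lem:decouple}, the last stage $r_i$ in which hypothesis $i$ is sampled
satisfies $2^{r_i}\le2\max\{1,(1+\kappa)/|S_i|\}$. Therefore
\[
4^{r_\ast}\le\sum_i4^{r_i}\le4m+4(1+\kappa)^2Q(\theta).
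\]
This gives the bound on $2^{r_\ast}$, and in particular $r_\ast\le C\log m$.
Finally, $T=\sum_in_{r_i}\le5\log(8mr_\ast^2/\epsilon)\sum_i4^{r_i}$, and the
returned set is correct by \eqref{eq:sandwich}.
\end{proof}

The lower bounds use a standard change of measure; see for example \cite{KCG16}.

\begin{lemma}
\label{lem:change}
Suppose that $p^1,\ldots,p^B$ differ from $p$ on pairwise disjoint sets of
coordinates, that $\kl(p_i,p_i^j)\le d$ for all $i,j$, and that $H(p^j)\ne H(p)$
for all $j$. Then every $\epsilon$-correct algorithm satisfies
$\PP(T\le n\mid p^\ast=p)\le2\epsilon+\sqrt{nd/(2B)}$.
\end{lemma}

\begin{proof}
Truncate the algorithm after $n$ samples. By the chain rule, the divergence
between the laws of its history under $p$ and $p^j$ is
$\sum_i\bar n_i\kl(p_i,p_i^j)$, where $\bar n_i$ is the expected number of samples
for $i$ under $p$. These divergences sum to at most $nd$, so one of them is at most
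$nd/B$. Under the corresponding $p^j$, the algorithm returns $H(p)$ within $n$
samples with probability at most $\epsilon$. By Pinsker's inequality, this
probability is at most $\epsilon+\sqrt{nd/(2B)}$ under $p$. All other answers
together have probability at most $\epsilon$ under $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\delta=4\log m/(\gamma m)$. A given subinterval of $[0,1]$ of length
$\delta/2$ contains no p-value with probability at most $m^{-2}$. So with
probability $1-o(1)$, the p-values are distinct and every open subinterval of
length $\delta$ contains one. On $E$, the smallest non-rejected p-value is then
within $\delta$ of the largest rejected one. Exchanging these two values changes
the rejected set, by the first part of Lemma~\ref{lem:structure}. Since
$\kl(x,y)\le(x-y)^2/(y(1-y))$, Lemma~\ref{lem:change} applies for large $m$ with
$B=1$ and $d=4\delta^2/\gamma$. For $n=m^2/\log^3m$ we have $nd\to0$.
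\end{proof}

\subsection{Proofs of Section~\ref{sec:threshold}}
\label{app:threshold}
\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
1. On $F$, the plug-in method satisfies
$H(\theta+2^{-r})\subseteq\underline A_r\subseteq\overline A_r\subseteq H(\theta-2^{-r})$.
It has stopped once $2^{-r}<\min_i|S_i|$. By Theorem~\ref{thm:stable} with
$\rho=1/\log m$, this happens at a stage with $2^r\le m^{1+o(1)}$ with probability
$1-o(1)$. The cost is $mn_r$.

2. We construct $g$ from a random union of orthants, in the spirit of the random
monotone sets of \cite{Talagrand96}. In this proof we use the original scale and
write $\Sigma(p)=\sum_ip_i$. Let $\Pi$ be a Poisson process on $\R^m$ with intensity
$m!/m^m$, let $k=\lceil\log^2m\rceil$, and put
\begin{align*}
G(p)&=\inf\{\Sigma(w):w\in\Pi,\ w\ge p\}-m,\\
g(p)&=\phi\big(m^{-1}\med(\Sigma(p)-k,\,G(p),\,\Sigma(p)+k)\big).
\end{align*}
For every realisation of $\Pi$, the function $g$ is non-increasing and
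$\sup|g-g_0|=O(k/m)$.

There is $c>0$, depending only on the density and on $q$, such that $p=p^\ast$ has
the following properties with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] $q+c\le\Sigma(p)/m\le1/2-c$.
\item[(b)] $|h(p,q)|\ge cm$.
\item[(c)] Every open subinterval of $[0,1]$ of length $\log m/(cm)$ contains a p-value.
\item[(d)] The set $U_0=\{i:1/4\le p_i\le3/4\}$ has at least $2cm$ elements.
\end{enumerate}
Property (b) holds because at least $mx/q$ p-values are at most $x$, with
probability tending to one. Fix such a $p$, and let $m$ be large.

The simplex $\{w\ge p:\Sigma(w-p)\le y\}$ contains $(y/m)^m$ points of $\Pi$ on
average. Taking $y=m-\log m$ shows that, with probability at least $1-1/m$,
\begin{equation}
\label{eq:G}
G(p)\ge\Sigma(p)-\log m.
\end{equation}

Put $\delta=2e^3k/(cm)$. For $U\subseteq U_0$ with $|U|=k$, let $p^U$ be obtained
from $p$ by subtracting $\delta$ from the coordinates in $U$. Call $U$
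\textit{active} if $\Pi$ has a point in
\[
Z_U=\Big\{w:\ p_i-\delta\le w_i<p_i\ (i\in U),\quad w_i\ge p_i\ (i\notin U),\quad
\sum_{i\notin U}(w_i-p_i)\le m-k\Big\}.
\]
The sets $Z_U$ are disjoint. The mean number of points in each of them is
\[
\frac{m!}{m^m}\,\delta^k\,\frac{(m-k)^{m-k}}{(m-k)!}\ge(\delta/2)^ke^{-2k}.
\]
A set of at least $cm$ indices in $U_0$ has at least $(cm/k)^k$ subsets of size
$k$. The probability that none of them is active is therefore at most
$\exp(-e^k)$. By a union bound, with probability at least $1-2^m\exp(-e^k)=1-o(1)$,
every such set has an active subset. Choosing greedily then gives $B\ge cm/k$
pairwise disjoint active sets.

If $U$ is active, then $G(p^U)\le\Sigma(p)-k$. The slope of $\phi$ on $[q,1/2]$ is at
most $-2q$, so (a) and \eqref{eq:G} give
\[
g(p^U)-g(p)\ge\phi\Big(\frac{\Sigma(p)-k}m\Big)-\phi\Big(\frac{\Sigma(p)-\log m}m\Big)
\ge\frac{2q(k-\log m)}m.
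\]
Let $K=|H(p)|$. By (b), $K\ge cm$. Also $p_{(K)}\le Kg(p)/m\le1/2$, so by (c),
\[
p^U_{(K+1)}\le p_{(K+1)}\le\frac{Kg(p)}m+\frac{\log m}{cm}\le\frac{(K+1)g(p^U)}m.
\]
Thus $|H(p^U)|>K$. Lemma~\ref{lem:change} applies to the $B$ vectors $p^U$ with
$d=10\delta^2$. Here $d/B=O(\log^6m/m^3)$, so
$\PP(T\le m^3/\log^7m\mid p^\ast=p)\le2\epsilon+o(1)$.

All estimates are uniform over $p$ satisfying (a)--(d). By Fubini's theorem, there
is a realisation of $\Pi$ for which \eqref{eq:G} holds and the $B$ active sets
exist with probability $1-o(1)$ over $p^\ast$. This realisation defines $g$, and it
does not depend on the algorithm.
\end{proof}

\subsection{Proofs of Section~\ref{sec:symmetric}}
\label{app:symmetric}
\begin{proof}[Proof of Lemma~\ref{lem:structure}]
1. Suppose that $i\notin h(x,\alpha)$, and exchange $x_i$ and $x_j$. By invariance
$i$ is still not rejected, and by symmetry it is rejected, a contradiction.

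2. We may assume that $x$ is sorted, so that $h(x,\alpha)=\{1,\ldots,k\}$. By
invariance, we can move all rejected coordinates except the $k$th to $-\infty$,
and all non-rejected ones to $\infty$. Hence $x_k\le t_k(\alpha)$. Keeping
coordinate $k+1$ fixed instead gives $x_{k+1}\ge t_{k+1}(\alpha)$, by monotonicity.
In the vector defining $t_k$, lower coordinate $k+1$ to $-\infty$ and exchange
coordinates $k$ and $k+1$. Monotonicity and symmetry give $t_k(\alpha)\le t_{k+1}(\alpha)$.

3. The first claim follows by applying Condition~\ref{cond:g} to the vectors
defining $t_k$. For the second, let $y$ and $z$ be sorted, put
$d=\kappa|\alpha-\alpha'|$, and define
\[
y'=(-\infty,\ldots,-\infty,y_{k+1},\ldots,y_l,\infty,\ldots,\infty),\qquad
z'=(z_1,\ldots,z_l,\infty,\ldots,\infty).
\]
If the claim were false, then $y'+d\le z'$. Invariance, monotonicity and
Condition~\ref{cond:g} would give
\[
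\{1,\ldots,l\}=h(z',\alpha')\subseteq h(y'+d,\alpha')\subseteq h(y',\alpha)=\{1,\ldots,k\},
\]
which is impossible.
\end{proof}

The proof of Lemma~\ref{lem:avalanche} needs two further lemmas.

\begin{lemma}
\label{lem:bernoulli}
Let $X$ be a sum of independent Bernoulli variables with means at most $1/2$. If
$b\ge1$, $w\ge\sqrt b$ and $d\in\R$, then $\PP(|X-d|\le w)\le Cw/\sqrt{|d|+b}$.
\end{lemma}

\begin{proof}
We first show that $\PP(X=n)\le C/\sqrt n$ for $n\ge1$. If $\E X<n/2$, Chebyshev's
inequality gives the bound $2/n$. Otherwise $\operatorname{Var}X\ge n/4$, and the
bound follows by Fourier inversion from
$|\E e^{\mathrm{i}tX}|\le\exp(-2\operatorname{Var}(X)\sin^2(t/2))$.

The assertion is trivial if $|d|\le\max(2w,b)$, since the right side is then at
least one. For the remaining negative $d$ the probability is zero. For the
remaining positive $d$, sum the bound over at most $2w+1$ integers $n\ge d/2$.
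\end{proof}

Let $W=[-m^{-1/2},m^{-1/2}]$ and $K(s)=|H(\theta+s)|$, a non-increasing function
of $s$. Fix an integer $\beta\ge2$. For $b\in\{1,\beta,\beta^2,\ldots\}$, a
\textit{$b$-block} is a set of integers $\{jb,\ldots,(j+1)b-1\}$, and a
\textit{$b$-row} is an interval $[j\sqrt b/m,(j+1)\sqrt b/m)$ which meets $W$,
where $j\in\mathbb Z$. For $b\le m$ there are at most $4\sqrt{m/b}$ such rows.
The next lemma replaces the local time estimate of \citet[Proposition~2.7]{ABP17}.

\begin{lemma}
\label{lem:local}
Under the assumptions of Lemma~\ref{lem:avalanche}, the following holds with
probability at least $1-2/m$. For every power $b\le m$ of $\beta$, every $b$-row and
every $\beta b$-block, at most $\kappa^7\sqrt\beta$ of the $b$-blocks inside that
block contain a value $K(s)$ with $s$ in that row.
\end{lemma}

\begin{proof}
\textit{Step 1: typical vectors.}
Let $N(u)=|\{i:\theta_i\le u\}|$ and $M(u)=\E N(u)$. The function $M$ is
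non-decreasing and $m\kappa$-Lipschitz. For $y\in\R^m$ put $\xi_k(y)=M(y_{(k)})$.
Call $y$ \textit{typical} if its coordinates are distinct and
\begin{equation}
\label{eq:typical}
|\xi_l(y)-\xi_k(y)-(l-k)|\le\kappa^2\sqrt{|l-k|}\qquad\text{for all }k,l.
\end{equation}
A subinterval of $[0,m]$ of length $\Delta$ contains on average $\Delta$ of the
independent, almost surely distinct points $M(\theta_i)$. Apply Bernstein's
inequality to the intervals with integer endpoints, and round the endpoints of the
others. With probability at least $1-1/(2m)$, every subinterval contains a number
$n$ of points with $|n-\Delta|\le C(\sqrt{\Delta\log m}+\log m)$. For $n\ge1$ this
implies $|n-\Delta|\le C\sqrt n\log m$. Since $\kappa\ge\log m$ and $m\ge C$, the
vector $\theta$ is then typical.

\textit{Step 2: the ranks which can be selected.}
Choose a set of at most $m+2$ points in $\LL$ which comes within $1/m$ of every
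point of $\LL$. Fix a point $\bar\alpha$ of this set, a scale $b\le m$, and the left
endpoint $\bar s$ of a $b$-row. Call $(s,\alpha)\in\R\times\LL$ \textit{close} if
\[
|s-\bar s|+\kappa|\alpha-\bar\alpha|\le4\kappa^2\sqrt b/m.
\]
Let $\KK$ be the set of $k\in\{1,\ldots,m-1\}$ such that $k=|h(y+s,\alpha)|$ for
some typical $y$ and some close $(s,\alpha)$. We call $(y,s,\alpha)$ a
\textit{witness} for $k$. The set $\KK$ is deterministic. For $k\in\KK$ put
\[
u_k=t_k(\bar\alpha)-\bar s,\qquad D_k=M(u_k)-k,\qquad\text{and let}\quad\omega=\kappa^3\sqrt b.
\]
By Lemma~\ref{lem:structure}, a witness satisfies
$y_{(k)}\le t_k(\alpha)-s\le y_{(k+1)}$ and
$|t_k(\alpha)-s-u_k|\le4\kappa^2\sqrt b/m$. So $u_k$ is finite, and
\begin{equation}
\label{eq:witness}
|\xi_k(y)-M(u_k)|\le1+\kappa^2+4\omega\le6\omega.
\end{equation}
Let $k<l$ be in $\KK$, with witnesses $(y,s,\alpha)$ and $(z,s',\alpha')$. By the
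third part of Lemma~\ref{lem:structure}, there is $j\in\{k+1,\ldots,l\}$ with
$z_{(j)}<y_{(j)}+8\kappa^2\sqrt b/m$. Hence $\xi_j(z)\le\xi_j(y)+8\omega$. Applying
\eqref{eq:typical} to $y$ between $k$ and $j$, and to $z$ between $j$ and $l$, gives
\[
\xi_l(z)-l\le\xi_k(y)-k+2\kappa^2\sqrt{l-k}+8\omega.
\]
With \eqref{eq:witness}, we obtain the one-sided bound
\begin{equation}
\label{eq:drift}
D_l-D_k\le2\kappa^2\sqrt{l-k}+20\omega\qquad\text{for all }k<l\text{ in }\KK.
\end{equation}

\textit{Step 3: a covering bound.}
Group the elements $k$ of $\KK$ according to their $b$-block and the value of
$\lfloor D_k/\omega\rfloor$. Choose one \textit{representative} from each group.
Call two representatives $k,l$ \textit{compatible} if
\[
|D_l-D_k|\le\kappa^2\sqrt{|l-k|}+16\omega.
\]
We claim that for each representative $k$ and each integer $j\ge0$, at most $C2^j$
representatives $l$ with $|l-k|\le2^jb$ are compatible with $k$.

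These $l$ lie in at most $2^{j+2}$ consecutive $b$-blocks, and their values $D_l$
lie in an interval of length $34\cdot2^j\omega$. Number the blocks which contain
such an $l$ as $1,\ldots,n$ from left to right. Let $D_i^-$ and $D_i^+$ be the
smallest and largest of these values $D_l$ in block $i$. If block $i+1$ starts
$e_ib$ positions after block $i$, then \eqref{eq:drift} gives
\[
D_{i+1}^+-D_i^-\le2\kappa^2\sqrt{(e_i+1)b}+20\omega\le23e_i\omega.
\]
Since $\sum_ie_i\le2^{j+2}$, it follows that
\[
\sum_{i=1}^n(D_i^+-D_i^-)=D_1^+-D_n^-+\sum_{i=1}^{n-1}(D_{i+1}^+-D_i^-)\le C2^j\omega.
\]
Block $i$ contains at most $2+(D_i^+-D_i^-)/\omega$ of the representatives being
counted. This proves the claim.

Put $w=34\kappa\omega=34\kappa^4\sqrt b$. Summing the claim over
$j\le\lceil\log_2\beta\rceil$ shows that, for each representative $k$,
\begin{equation}
\label{eq:green}
\sum_{\substack{l\text{ compatible with }k\\|l-k|\le\beta b}}
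\frac w{\sqrt{|l-k|+b}}\le C\kappa^4\sqrt\beta.
\end{equation}

\textit{Step 4: hits.}
Suppose that $\theta$ is typical. Call a representative $k$ \textit{hit} if
$|\xi_k(\theta)-M(u_k)|\le8\omega$. We record three facts.
\begin{enumerate}
\item[(i)] If $(s,\alpha)$ is close and $l=|h(\theta+s,\alpha)|\notin\{0,m\}$, then
the representative $k$ of the group of $l$ is hit. Indeed, $(\theta,s,\alpha)$ is a
witness for $l$, so \eqref{eq:typical} and \eqref{eq:witness} give
$|\xi_k(\theta)-M(u_k)|\le\kappa^2\sqrt b+6\omega+\omega$.
\item[(ii)] Any two hit representatives are compatible, by \eqref{eq:typical}.
\item[(iii)] If $k$ is hit, then $|N(u_k)-k|\le w/2$. Indeed, there is an index $j$
such that $\theta_{(j)}$ lies between $\theta_{(k)}$ and $u_k$, and
$n=|j-k|\ge|N(u_k)-k|-1$. By \eqref{eq:typical}, $n-\kappa^2\sqrt n\le8\omega$. Hence
$n\le\max(4\kappa^4,16\omega)$ and $n+1\le17\kappa\omega$.
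\end{enumerate}

\textit{Step 5: there are few hits.}
Partition $\R$ into at most $9\kappa$ intervals, each of which has probability at
most $1/4$ under every $f_i$. Fix one such interval $I$ and one $\beta b$-block.
Order the representatives $k$ in this block with $u_k\in I$ by the value of $u_k$,
breaking ties arbitrarily. Let $\nu=\lceil7\log m\rceil$. Let $Y$ be the number of
sequences $k_1,\ldots,k_\nu$, strictly increasing in this order, such that for every
$j<\nu$ the representatives $k_j,k_{j+1}$ are compatible and
\[
|N(u_{k_{j+1}})-N(u_{k_j})-(k_{j+1}-k_j)|\le w.
\]
For a fixed sequence, condition on which $\theta_i$ lie in each of the first $j-1$
intervals $(u_{k_1},u_{k_2}],\ldots,(u_{k_{j-1}},u_{k_j}]$. The remaining $\theta_i$
are independent, and each falls in $(u_{k_j},u_{k_{j+1}}]$ with probability at most
$(1/4)/(3/4)$. So Lemma~\ref{lem:bernoulli} applies to each increment in turn.
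Summing over $k_\nu,k_{\nu-1},\ldots,k_1$ with \eqref{eq:green} gives
\[
\E Y\le m\Gamma^{\nu-1},\qquad\text{where }\Gamma=C\kappa^4\sqrt\beta\ge1.
\]
Suppose that $\theta$ is typical and that $Z\ge e\nu\Gamma$ of these representatives
are hit. Then $Y\ge\binom Z\nu\ge(e\Gamma)^\nu$ by (ii) and (iii). By Markov's
inequality, this has probability at most $me^{-\nu}\le m^{-6}$.

There are at most $Cm^4$ choices of $b$, $\bar s$, $\bar\alpha$, $I$ and the
$\beta b$-block. Hence, with probability at least $1-1/m$, the vector $\theta$ is
typical and, for all $b$, $\bar s$ and $\bar\alpha$, each $\beta b$-block contains
at most $9\kappa e\nu\Gamma\le C\kappa^6\sqrt\beta$ hit representatives.

\textit{Step 6: conclusion.}
Suppose in addition that the event in the second part of Condition~\ref{cond:g}
holds. Given a $b$-row, choose $\bar\alpha$ within $1/m$ of $g(\theta+\bar s)$.
For $s$ in the row we have $|g(\theta+s)-\bar\alpha|\le3\kappa\sqrt b/m$, so
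$(s,g(\theta+s))$ is close. By (i), the $b$-block of $K(s)$ contains a hit
representative unless $K(s)\in\{0,m\}$. The number of blocks in question is thus at
most $2+C\kappa^6\sqrt\beta\le\kappa^7\sqrt\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avalanche}]
We use the recursion of \citet[Proposition~2.11]{ABP17}. Put
$\beta=\lceil\exp\sqrt{\log m\log\kappa}\,\rceil$ and work on the event of
Lemma~\ref{lem:local}. Let $n$ be the smallest integer with $\beta^n>m$, so that
$n\le2\sqrt{\log m/\log\kappa}$. Let $d_j$ be the number of $\beta^j$-blocks which
meet $\{K(s):s\in W\}$. Then $d_n=1$.

Let $j<n$. As $s$ runs through $W$, both its $\beta^j$-row and the
$\beta^{j+1}$-block of $K(s)$ move monotonically. So at most
$d_{j+1}+4\sqrt{m/\beta^j}$ pairs of a row and a block occur. By Lemma~\ref{lem:local},
\[
d_j\le\kappa^7\sqrt\beta\,\Big(d_{j+1}+4\sqrt{m/\beta^j}\Big).
\]
The numbers $x_j=d_j\sqrt{\beta^j/m}$ therefore satisfy $x_n\le\sqrt\beta$ and
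$x_j\le\kappa^7(x_{j+1}+4\sqrt\beta)$. By induction, $x_j\le(5\kappa^7)^{n-j}\sqrt\beta$.

At a flip time $\sigma$ in the interior of $W$, the values of $K$ immediately to
the left and right of $\sigma$ differ by $a_\sigma$. For distinct flip times with
$a_\sigma\ge\beta^j$, the values to the right differ by at least $\beta^j$, so they
lie in different $\beta^j$-blocks. There are thus at most $d_j$ such flip times.
Grouping the flip times by $\beta^j\le a_\sigma<\beta^{j+1}$ gives
\[
\sum_{|\sigma|<m^{-1/2}}\sqrt{a_\sigma}\le\sum_{j=0}^{n-1}d_j\sqrt{\beta^{j+1}}
\le n\beta(5\kappa^7)^n\sqrt m\le\sqrt m\,\Psi.\qedhere
\]
\end{proof}

\subsection{Proofs of Section~\ref{sec:asymmetric}}
\begin{proof}[Proof of Theorem~\ref{thm:asym}]
1. We use the argument behind the isolation lemma of \cite{MVV87}. Pass from
$\theta+s$ to $\theta+s+\Delta$ one coordinate at a time. By invariance, the outcome
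can change in step $i$ only if $i$ is rejected before the step and not after it.
Given the other coordinates, monotonicity confines such $\theta_i$ to an interval
of length $\Delta$. Hence
\[
\PP\big(H(\theta+s)\ne H(\theta+s+\Delta)\big)\le m\kappa\Delta.
\]
Take $\rho=1/\log m$ and $\eta$ as in Lemma~\ref{lem:average}. Sum over a partition
of $[-\eta,2\eta]$ and let its mesh tend to zero. By Fatou's lemma, the number $Z$
of distinct flip times in $(-\eta,2\eta)$ satisfies
$\E Z\le3\eta m\kappa=3\rho\sqrt m$. By the Cauchy--Schwarz and Markov inequalities,
$V^2\le mZ\le3m^{3/2}$ with probability at least $1-\rho$. Lemma~\ref{lem:average}
gives $Q(\theta)\le m^{5/2+o(1)}$ with probability $1-o(1)$. We conclude as in the
proof of Theorem~\ref{thm:main}, since Lemmas~\ref{lem:decouple}
and~\ref{lem:average} do not use symmetry.

2. Let $m=2n$. For $i\le n$, reject hypothesis $i$ if $p_i\le1/2$, and let $Z$ be the
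number of these rejections. For $1\le j\le n$, reject hypothesis $n+j$ if
$j\le\lfloor\sqrt n\rfloor(Z-n/2)$. This procedure is monotone and invariant.

With probability bounded away from zero, $0\le Z-n/2\le\sqrt n-1$. Given such a
$Z$, the non-rejected p-values in the first half are uniform on $(1/2,1]$. So, again
with probability bounded away from zero, some $i\le n$ has
$\pi/4<\theta_i\le\pi/4+2/n$. By \eqref{eq:chernoff}, with probability $1-o(1)$ we
have $|\hat\theta_i-\theta_i|\le2^{-r-2}$ for this $i$ in all stages with
$2^r\le n/8$. Then $\pi/4\in I^i$ throughout these stages.

On $F$, the set $\overline A_r$ therefore contains at least $Z+1$ hypotheses of the
first half, and $\underline A_r$ contains at most $Z$. Hence $\lfloor\sqrt n\rfloor$
hypotheses of the second half stay undecided in all these stages. Each of them
receives at least $(n/16)^2$ samples.
\end{proof}

\end{document}
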